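# Multigrid Optimization without Uniform Ellipticity: Curvature-Dependent Complexity Bounds in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a multigrid method for convex variational problems on a uniform grid with $n$ cells in the unit square. For arbitrary boundary data, it computes the discrete minimal surface to within $\epsilon$ in area in $\tilde O(n+\kappa^2\Lambda)$ real arithmetic operations. Here $\kappa$ bounds the second differences of that surface, $\Lambda$ bounds the oscillation of its gradient, and $\tilde O$ hides logarithmic factors, including all dependence on $\epsilon$. Thus no power of the slope multiplies $n$. For smooth convex integrands, however degenerate, we obtain the bound $\tilde O(n)$, provided that the objective is uniformly convex in $L^2$ and the second differences of the discrete minimizer have a given mesh-independent bound. Neither result requires a good initial point.

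**Key words.** convex optimization, multigrid, minimal surface, degenerate ellipticity, hierarchical basis, global convergence

## 1. Introduction

Many large convex programs are obtained by discretizing a variational integral. We study the forward and backward difference discretization used by Wen and Goldfarb [16]. Divide $\Omega=[0,1]^2$ into $n=4^N$ squares of side $h=2^{-N}$, $N\ge1$, and cut each square from its upper left to its lower right corner. Over continuous piecewise linear functions with prescribed boundary values, we solve

$$\min_v\ f(v)=\sum_T|T|\,W(x_T,\nabla v|_T)+h^2\sum_xG(x,v(x)).\tag{1.1}$$

Here $T$ runs over the triangles, $x_T$ is the right-angle vertex of $T$, and $x$ runs over the interior nodes. The functions $W$ and $G$ are convex in their second arguments.

Multigrid can be applied to (1.1) inside Newton's method [3], or directly, as in Nash's MG/OPT [10] and the recursive trust region method [5]. The line search method of [16] chooses automatically between direct and recursive steps and converges without compulsory smoothing. Its proved rate depends on the discrete condition number and on the number of levels. Recent multilevel Newton methods retain the global rates of their single-level counterparts [15]. Mesh-independent rates are known for subspace correction under uniform convexity in a Sobolev norm [4, 14]. Loisel [8] bounds the number of Newton steps of a multigrid barrier method under regularity hypotheses.

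The minimal surface problem, $W(p)=\sqrt{1+|p|^2}$, shows the limits of arguments based on ellipticity. At slope $S\gg1$, the Hessian of $W$ has eigenvalues of orders $S^{-1}$ and $S^{-3}$, and its eigenvectors turn with the iterate. Comparison with the Laplacian multiplies $n$ by $S^{3/2}$, even if Nesterov's acceleration is used. On the steeper of the two surfaces tested in [16, section 6.2.3], both variants that used linear multigrid were slower than single-level Newton.

Anisotropy that is not aligned with the grid is difficult even for linear problems [17]. Axelsson and Padiy [2] obtain optimal complexity when the coefficients are constant on the coarsest triangles. Yu, Xu and Zikatanov [19] prove a uniform two-level estimate for a constant direction. In (1.1) the direction is variable, and it is unknown until the problem has been solved.

In this paper we bound the work in terms of the curvature of the solution. For a grid function $w$, let $\kappa(w)$ be $h^{-1}$ times the largest jump of $\nabla w$ across an edge. Let $\Lambda(w)$ be the largest distance between two values of $\nabla w$. Either quantity is replaced by $1$ if it is smaller than $1$. We prove two results.

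1. For any boundary data, the discrete minimal surface $u_h$ can be computed to within $\epsilon$ in area in $\tilde O(n+\kappa(u_h)^2\Lambda(u_h))$ operations, with absolute constants (Theorem 4.4 and Corollary 5.1). The work is therefore nearly linear, whatever the slope, once the gradient jumps by at most $\Lambda(u_h)^{-1/2}$ across each edge.
2. Suppose that $W_{pp}$ has a locally Lipschitz square root and that $f$ is uniformly convex in $L^2$. No ellipticity is assumed. For each fixed $\kappa$, in $\tilde O(n)$ operations we find $v$ with $f(v)\le f(w)+\epsilon$ for every admissible $w$ with $\kappa(w)\le\kappa$ (Theorem 4.8). If $\kappa(u_h)\le\kappa$, this solves (1.1). The general bound for accelerated gradient descent on these problems is $\tilde O(n^{3/2})$.

We know of no earlier bounds of either form. The method confines the hierarchical coefficients of the iterates to boxes. The boxes limit how fast the direction of anisotropy turns from one level to the next. They also bound each component of the error where a quadratic model is invalid. Together these facts give a stable decomposition that holds globally.

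Several ingredients are borrowed. Optional smoothing comes from [5, 16], and relaxation controlled by a decreasing threshold from Rüde [11]. The use of a product constraint set follows Tai [13]. The smoother is a bound-constrained version of the one in [2].

The paper is organized as follows. Section 2 treats anisotropic quadratic forms in the hierarchical basis, and section 3 describes the method. Minimal surfaces are analyzed in section 4.1 and degenerate integrands in section 4.2. Section 5 deals with unknown parameters and smooth solutions, and section 6 with the limitations of the results.

We write $\langle p\rangle=\sqrt{1+|p|^2}$ and $p\wedge c=p_1c_2-p_2c_1$. The norm of $L^2(Q)$ is $\|\cdot\|_Q$, with no subscript if $Q=\Omega$. For grid functions vanishing on the boundary, $\|e\|_h^2=h^2\sum_xe(x)^2$ is uniformly equivalent to $\|e\|^2$. For a convex function $F$, put

$$D_F(w,v)=F(w)-F(v)-F'(v)(w-v).$$

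The letter $C$ denotes absolute constants unless stated otherwise. We count exact real operations, including comparisons and square roots, and take $0<\epsilon<1$. The notation $\tilde O$ hides a fixed power of $\log(n\kappa\Lambda/\epsilon)$. In Corollary 5.1 the logarithm also contains the area of the surface.

## 2. Hierarchical Bases for Anisotropic Quadratic Problems

For $0\le j\le N$, let $\mathcal T_j$ be the triangulation with mesh size $h_j=2^{-j}$. Let $V_j$ be its space of continuous piecewise linear functions and $I_j$ the nodal interpolation operator. For $j\ge1$ put

$$\Delta_j=I_j-I_{j-1},\qquad Z_j=\{s\in V_j:\ I_{j-1}s=0,\ s|_{\partial\Omega}=0\}.$$

The values of $\Delta_jv$ at the edge midpoints of $\mathcal T_{j-1}$ are the *surpluses* of $v$ on level $j$. The interior surpluses are coordinates for (1.1), and $I_jv$ can be recovered from them in $O(4^j)$ operations. We use Yserentant's estimate [18] in the form

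$$\|\nabla I_iz\|_K^2\le CN\|\nabla z\|_K^2\qquad(z\in V_N,\ K\in\mathcal T_i,\ 0\le i\le N).\tag{2.1}$$

A triangle $Q\in\mathcal T_{j-1}$ consists of three corner triangles and one central triangle of $\mathcal T_j$. Let $\zeta_1,\zeta_2,\zeta_3$ be its barycentric coordinates. Suppose $s\in V_j$ vanishes at the vertices of $Q$ and equals $s_i$ at the midpoint opposite vertex $i$. Its gradients on the corner triangles are

$$2(s_3\nabla\zeta_2+s_2\nabla\zeta_3),\quad 2(s_1\nabla\zeta_3+s_3\nabla\zeta_1),\quad 2(s_2\nabla\zeta_1+s_1\nabla\zeta_2).\tag{2.2}$$

Its gradient on the central triangle is $-2\sum_is_i\nabla\zeta_i$, which is their sum.

Hence, if any $z\in V_j$ has corner gradients $g_1,g_2,g_3$ and central gradient $g_0$, then $\nabla I_{j-1}z=\frac12(g_1+g_2+g_3-g_0)$ on $Q$. By the Cauchy–Schwarz inequality, every constant matrix $b$ with two columns satisfies

$$\|b\nabla I_{j-1}z\|_Q\le2\|b\nabla z\|_Q.\tag{2.3}$$

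This is Lemma 4.2 of [19]. Our first lemma shows that variation of $b$ adds to the resulting growth factor instead of multiplying it.

**Lemma 2.1.** *Let $Q\in\mathcal T_{j-1}$. For $j-1\le i\le N$, let $b_i$ be a matrix field on $Q$ that is constant on the triangles of $\mathcal T_i$. Suppose $|b_i-b_{i-1}|\le\gamma h_i$ for $j\le i\le N$. Then every $e\in V_N$ satisfies*

$$\|b_{j-1}\nabla\Delta_je\|_Q^2\le C\left(4^{N-j}\|b_N\nabla e\|_Q^2+N^3\gamma^2h_j^2\|\nabla e\|_Q^2\right).$$

*Proof.* Put $Y_i=\|b_{i-1}\nabla I_ie\|_Q$. By (2.1),

$$Y_i\le\|b_i\nabla I_ie\|_Q+C\gamma h_i\sqrt N\|\nabla e\|_Q.$$

For $i<N$, the first term is at most $2Y_{i+1}$ by (2.3). Iterating and using $2^{i-j}h_i=h_j$, we get

$$Y_j\le2^{N-j}\|b_N\nabla e\|_Q+CN^{3/2}\gamma h_j\|\nabla e\|_Q.$$

Finally, (2.3) gives $\|b_{j-1}\nabla\Delta_je\|_Q\le3Y_j$. ∎

The next two lemmas provide the smoother.

**Lemma 2.2.** *For each $Q\in\mathcal T_{j-1}$, let $A_Q$ be a positive definite quadratic form on $\mathbb R^2$. In $O(4^j)$ operations one can construct a quadratic form $M$ on $Z_j$ such that*

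$$\sum_Q\int_QA_Q[\nabla s]\le M(s)\le C\sum_Q\int_QA_Q[\nabla s].\tag{2.4}$$

*In terms of the surpluses, $M$ is a positive diagonal form plus the weighted Laplacian of a disjoint union of paths and cycles.*

*Proof.* Write $A_Q[\xi]=\beta|\xi|^2+(b\cdot\xi)^2$ with $\beta>0$. The first term contributes an amount equivalent to $\beta(s_1^2+s_2^2+s_3^2)$.

If $b\ne0$, put $\gamma_i=b\cdot\nabla\zeta_i$, numbered so that $|\gamma_1|\le|\gamma_2|\le|\gamma_3|$. These numbers sum to zero, so $|\gamma_3|\le2|\gamma_2|$. By (2.2), $\|b\cdot\nabla s\|_Q^2$ is equivalent to $|Q|\sum_it_i^2$, where

$$t_1=\gamma_3(s_2-s_3)-\gamma_1s_3,\qquad t_2=\gamma_3s_1+\gamma_1s_3,\qquad t_3=\gamma_1s_2+\gamma_2s_1.$$

We claim that $\sum_it_i^2$ is equivalent to

$$\gamma_3^2s_1^2+\gamma_1^2(s_2^2+s_3^2)+\gamma_3^2(s_2-s_3)^2.\tag{2.5}$$

It is clearly bounded by a multiple of (2.5). Conversely, the identity $\gamma_2t_2+\gamma_3t_3-\gamma_1t_1=2\gamma_2\gamma_3s_1$ gives $|\gamma_3s_1|\le\sum_i|t_i|$. The formulas for $t_2,t_3,t_1$ then bound the other terms in turn.

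Sum the local forms and multiply by a constant. Each midpoint lies in at most two triangles $Q$, and each of these couples it to at most one other midpoint. The coupling graph therefore has degree at most two. ∎

**Lemma 2.3.** *Let $M$ be as above and let $g$ be linear. Confine each surplus to a nondegenerate compact interval. For $0<\delta<1$, the function $g(s)+M(s)$ can be minimized to within $\delta$ times its oscillation on this box in $O(4^j\log(2/\delta))$ operations.*

*Proof.* The problem separates over components of the graph. On a path, the objective is

$$\sum_i\left(\tfrac12d_is_i^2+g_is_i\right)+\sum_i\tfrac12w_i(s_i-s_{i+1})^2,\qquad d_i,w_i>0.$$

We use dynamic programming, in the manner of [7]. Let $\psi_i(t)$ be the constrained minimum of the terms involving only $s_1,\dots,s_i$, given $s_i=t$. The graph of $\partial\psi_i$ is a monotone polygonal line with vertical end rays. To obtain the graph of $\partial\psi_{i+1}$, apply successively the shears

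$$(t,y)\mapsto(t+y/w_i,\ y),\qquad(t,y)\mapsto(t,\ y+d_{i+1}t+g_{i+1}).$$

Then cut the graph at the two bounds on $s_{i+1}$ and attach vertical rays.

Store the vertices in a double-ended list, together with one accumulated invertible affine map. Each cut deletes vertices from the ends and inserts two, so the total cost is linear. Record the two ordinates at every cut.

To recover the minimizer, start at the point with $y=0$ on the last graph. From a point on the graph of $\partial\psi_{i+1}$, clip $y$ to the recorded interval and undo the shears. This gives a point on the graph of $\partial\psi_i$ whose abscissa is the optimal $s_i$. Paths are thus solved exactly.

On a cycle, fixing one variable leaves a path. The optimal value is convex in the fixed variable, so ternary search attains the stated accuracy with $O(\log(2/\delta))$ path solves. ∎

## 3. A Multigrid Method for Convex Optimization with Bounded Surpluses

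Given $\kappa,\Lambda\ge1$, define

$$a_j=\min\{\kappa h_j,\Lambda\},\qquad r_j=6\sum_{i=j}^Na_i\le\min\{12\kappa h_j,\ 6N\Lambda\},\tag{3.1}$$

with $r_{N+1}=0$. Let $\mathcal K$ be the set of $v\in V_N$ that have the prescribed boundary values and satisfy

$$\|\Delta_jv\|_\infty\le2a_jh_j\qquad(1\le j\le N).$$

It is nonempty exactly when the boundary surpluses obey these bounds. In that case it contains the function $v_0$ whose interior surpluses are zero.

**Lemma 3.1.** *The set $\mathcal K$ contains every $w$ with the prescribed boundary values for which $\kappa(w)\le\kappa$ and $\Lambda(w)\le\Lambda$. Every $v\in\mathcal K$ satisfies*

$$|\nabla\Delta_jv|\le6a_j,\qquad|\nabla v-\nabla I_{j-1}v|\le r_j.\tag{3.2}$$

*Proof.* A surplus on level $j$ equals $-\frac12(w(x+\tau)-2w(x)+w(x-\tau))$, where $\tau$ points along a grid line and $|\tau|\le\sqrt2h_j$. Two fine triangles along this line that are translates by $\tau$ are joined by $2\cdot2^{N-j}$ edge crossings. Their gradients thus differ by at most $\min\{2\kappa h_j,\Lambda\}$. Integration along the line bounds the surplus by $\sqrt2a_jh_j$.

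For $v\in\mathcal K$, each partial derivative of $\Delta_jv$ is at most $4a_j$ in modulus. This gives (3.2). ∎

We minimize a differentiable convex function $F$ over a nonempty $\mathcal K$. In the applications, $F$ is either $f$ or a quadratic model of $f$. We require positive definite quadratic forms $M_j(v;\cdot)$ on $Z_j$ and a number $R\ge n$ with the following properties.

**Condition 3.2.** *For all $v,w\in\mathcal K$,*

$$D_F(w,v)\le M_j(v;w-v)\quad\text{if }w-v\in Z_j,\tag{3.3}$$

$$\sum_{j=1}^N4^jM_j\big(v;\Delta_j(w-v)\big)\le R\,D_F(w,v).\tag{3.4}$$

The step size on level $j$ is $\theta_j=4^j/R\le1$. Define

$$\phi_j(v;s)=-F'(v)s-\theta_jM_j(v;s),\qquad \chi_j(v)=\max\{\phi_j(v;s):\ s\in Z_j,\ v+s\in\mathcal K\}.$$

These quantities measure both the available decrease and the distance from optimality.

**Lemma 3.3.** *Under Condition 3.2, let $v\in\mathcal K$, $s\in Z_j$ and $v+s\in\mathcal K$. Then*

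$$F(v+\theta_js)\le F(v)-\theta_j\phi_j(v;s),\qquad F(v)-\min_{\mathcal K}F\le\sum_{i=1}^N\chi_i(v).$$

*Proof.* The first inequality is (3.3) with $w=v+\theta_js$. For the second, let $w\in\mathcal K$ and $e=w-v$. Since $\mathcal K$ is a box in the surpluses, $v+\Delta_ie\in\mathcal K$ for each $i$. By (3.4),

$$F(v)-F(w)=-F'(v)e-D_F(w,v)\le\sum_i\phi_i(v;\Delta_ie)\le\sum_i\chi_i(v).\qquad∎$$

Given a threshold $\lambda>0$, a *test on level $j$* either returns a feasible $s$ with $\phi_j(v;s)\ge\lambda/2$ or correctly reports that $\chi_j(v)\le2\lambda$.

A test needs only approximate derivatives. Suppose $\tilde\phi_j$ is within $\lambda/8$ of $\phi_j$ on the feasible box. Maximize it to within $\lambda/8$, and return the resulting $s$ if $\tilde\phi_j(v;s)\ge\lambda$. Otherwise $\chi_j(v)\le5\lambda/4$.

**Algorithm 1.** $ML(j)$, acting on the current $v\in\mathcal K$.

> Step 1. *Recursive step.* If $j>1$, call $ML(j-1)$.
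>
> Step 2. Perform a test on level $j$. If it reports $\chi_j(v)\le2\lambda$, return.
>
> Step 3. *Direct step.* Set $v\leftarrow v+\theta_js$ and go to Step 1.

**Algorithm 2.** Multigrid minimization over $\mathcal K$.

> Step 1. Take $v\in\mathcal K$ and a positive $\lambda=\lambda_0\ge F(v)-\min_{\mathcal K}F$.
>
> Step 2. Call $ML(N)$.
>
> Step 3. If $2N\lambda\le\epsilon$, stop. Otherwise halve $\lambda$ and go to Step 2.

**Remark 3.4.** As in [16], the shape of the cycle is not fixed in advance, and a level may be crossed without smoothing. The switching rule is different: a direct step is taken only if it guarantees a decrease proportional to its cost $4^j$.

## 4. Convergence Analysis

We first bound the work in terms of $R$.

**Theorem 4.1.** *Under Condition 3.2, Algorithm 2 stops after $O(\log(2+N\lambda_0/\epsilon))$ calls of $ML(N)$, with $F(v)\le\min_{\mathcal K}F+\epsilon$. In each such call,*

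$$\sum_{\text{direct steps}}\theta_j\le8N,\qquad\sum_{\text{tests}}4^j\le12NR,\tag{4.1}$$

*where $j$ is the level of the step or test.*

*Proof.* The iterate does not change between the last recursive call in $ML(j)$ and the return from $ML(j)$. By induction, on return $\chi_i(v)\le2\lambda$ for all $i\le j$. By Lemma 3.3, the optimality gap after $ML(N)$ is at most $2N\lambda$. Consequently the gap at the start of each call is at most $4N\lambda$, for the value of $\lambda$ used in that call.

A direct step decreases $F$ by at least $\theta_j\lambda/2$. This proves termination and the first bound in (4.1).

If $k_i$ direct steps are taken on level $i$, there are $1+\sum_{i\ge j}k_i$ tests on level $j$. Hence

$$\sum_{\text{tests}}4^j\le\tfrac43\Big(n+\sum_i4^ik_i\Big)\le\tfrac43(n+8NR)\le12NR.\qquad∎$$

### 4.1. Minimal Surfaces

In this subsection $W(p)=\langle p\rangle$ and $F=f$. We allow $G$ to be linear in $v$, which includes prescribed mean curvature. Thus

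$$f(v)=\int_\Omega\langle\nabla v\rangle-\ell(v),\tag{4.2}$$

and we assume that $f$ is bounded below. Considering $f(v+te)$ as $t\to\pm\infty$ shows that $|\ell(e)|\le\|\nabla e\|_{L^1}$ when $e$ vanishes on the boundary.

We have $W''(p)[c,c]=\langle p\rangle^{-3}(|c|^2+(p\wedge c)^2)\le|c|^2$. Since $(p+tc)\wedge c$ does not depend on $t$,

$$D_W(p+c,p)=\big(|c|^2+(p\wedge c)^2\big)\int_0^1\frac{1-t}{\langle p+tc\rangle^3}\,dt.\tag{4.3}$$

The function $\langle\cdot\rangle$ is $1$-Lipschitz, and $D_W(p+tc,p)$ is nondecreasing for $t\ge0$. Therefore

$$D_W(p+c,p)\ge\frac{|c|^2+(p\wedge c)^2}{2(\langle p\rangle+|c|)^3},\qquad D_W(p+c,p)\ge\frac1{16\langle p\rangle}\quad\text{if }|c|\ge\langle p\rangle.\tag{4.4}$$

For $Q\in\mathcal T_{j-1}$, put $p_Q=\nabla I_{j-1}v|_Q$. Call $Q$ *regular* if $\langle p_Q\rangle\ge2r_j$, and define

$$A_Q[\xi]=\begin{cases}8\langle p_Q\rangle^{-3}\big((1+r_j^2)|\xi|^2+(p_Q\wedge\xi)^2\big),&Q\text{ regular},\\ |\xi|^2,&\text{otherwise}.\end{cases}$$

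Let $M_j(v;\cdot)$ be the form given by Lemma 2.2. The following lemma is the main estimate. It applies to any two points of $\mathcal K$, however far apart.

**Lemma 4.2.** *These forms satisfy Condition 3.2 with $R=CN^4(n+\kappa^2\Lambda)$.*

*Proof.* 1. Suppose $w-v=s\in Z_j$. By (3.2), the gradient of $v+ts$ is within $r_j$ of $p_Q$ on $Q$ for $0\le t\le1$. On a regular triangle, this gives

$$\langle\nabla(v+ts)\rangle\ge\tfrac12\langle p_Q\rangle,\qquad(\nabla v\wedge\nabla s)^2\le2(p_Q\wedge\nabla s)^2+2r_j^2|\nabla s|^2.$$

Thus (4.3) yields $D_W(\nabla w,\nabla v)\le A_Q[\nabla s]$. On the other triangles, the same inequality follows from $W''\preceq I$. This proves (3.3).

2. Now let $v,w\in\mathcal K$ be arbitrary. Write $e=w-v$, $p=\nabla v$, $D=D_W(p+\nabla e,p)$, and $B_j=4^{-j}(n+\kappa^2\Lambda)$. We claim that

$$\int_QA_Q[\nabla\Delta_je]\le CN^3B_j\int_QD\qquad(Q\in\mathcal T_{j-1}).\tag{4.5}$$

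By (3.1),

$$1\le4^{N-j}\le B_j,\qquad\kappa^2h_j^2\le B_j,\qquad r_j^2\le CB_j,\qquad r_j^3\le CNB_j.\tag{4.6}$$

Put $\rho=\max\{\langle p_Q\rangle,2r_j\}$. On $Q$ we have $\langle p\rangle\le2\rho$, and any two values of $\nabla e$ differ by at most $4r_j\le2\rho$. Hence either $|\nabla e|\ge2\rho$ throughout $Q$, or $|\nabla e|\le4\rho$ throughout $Q$.

3. In the first case, (4.4) gives $D\ge1/(32\rho)$. The boxes give $|\nabla\Delta_je|\le12a_j\le2r_j$. It follows that $A_Q[\nabla\Delta_je]\le Cr_j^2/\rho$ if $Q$ is regular. Otherwise $\rho=2r_j$, and $A_Q[\nabla\Delta_je]\le8r_j^3/\rho$. In both situations (4.6) implies (4.5).

4. In the second case, (4.4) gives

$$\|\nabla e\|_Q^2+\|p\wedge\nabla e\|_Q^2\le432\rho^3\int_QD.\tag{4.7}$$

If $Q$ is not regular, (2.1) and (4.7) bound the left side of (4.5) by $CNr_j^3\int_QD$, which suffices.

If $Q$ is regular, apply Lemma 2.1 with $b_i\xi=\nabla I_iv\wedge\xi$. By (3.2) we may take $\gamma=6\kappa$. Together with (2.1), this bounds the left side of (4.5) by

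$$C\rho^{-3}\Big(4^{N-j}\|p\wedge\nabla e\|_Q^2+\big(N(1+r_j^2)+N^3\kappa^2h_j^2\big)\|\nabla e\|_Q^2\Big).$$

Now (4.6) and (4.7) give (4.5).

5. Sum (4.5) over $Q$, use (2.4), multiply by $4^j$, and sum over $j$. The result is (3.4). ∎

It remains to perform the tests without visiting the finest grid. For $s\in Z_j$,

$$f'(v)s=\sum_{K\in\mathcal T_j}\Phi_K\cdot\nabla s|_K-\ell(s),\qquad\Phi_K=\int_KW'(\nabla v).$$

The coarse models of [10, 16] reproduce this derivative at the start of a recursive call. We need it accurately throughout the call. To obtain it, we use moments and local expansions as in the fast multipole method [6], with the gradient taking the place of the position.

**Lemma 4.3.** *For $\epsilon/(4N)\le\lambda\le24N\Lambda$, a call of $ML(N)$ in Algorithm 2 can be executed in $\tilde O(n+\kappa^2\Lambda)$ operations.*

*Proof.* 1. Let $p\in\mathbb R^2$ and $z\in\mathbb C^2$, with $|z_1|,|z_2|\le1/4$. Write $p+z=x+iy$. Then $|y|^2\le1/8$, so

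$$\operatorname{Re}\big(1+(p+z)\cdot(p+z)\big)\ge\tfrac78+|x|^2\ge|p+z|^2.$$

Thus $W'(p+z)$ is holomorphic on this polydisc and has norm at most $1$. Let $P_p(z)$ be its Taylor polynomial of degree $q$. Cauchy's estimates give

$$|W'(p+z)-P_p(z)|\le\sum_{k>q}(k+1)2^{-k}=(q+3)2^{-q}\qquad(|z|\le1/8).\tag{4.8}$$

Choose $q=O(\log(2+\Lambda/\lambda))$ so that this is at most $\lambda/(96\Lambda)$. The coefficients of $P_p$ are found by power series arithmetic in a number of operations polynomial in $q$.

Feasible directions satisfy $|\nabla s|\le12\Lambda$. Replacing $W'$ by these expansions therefore changes $\phi_j$ by at most $\lambda/8$.

2. Let $J$ be the first level with $r_{J+1}\le1/16$. Since $r_1\ge3$, we have $1\le J\le N$. Also $r_J>1/16$, so (3.1) gives $4^J\le C\kappa^2$.

On entering a level $j\ge J$, store the moments

$$\int_K\big(\nabla(v-I_jv)\big)^\alpha,\qquad K\in\mathcal T_j,\quad|\alpha|\le q.$$

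They are trivial for $j=N$. Those on level $j-1$ follow from those on level $j$ by the binomial formula, since $\nabla\Delta_jv$ is constant on each $K$. This costs $\tilde O(4^j)$ operations. The moments depend only on surpluses of levels greater than $j$, so they remain valid throughout $ML(j)$.

For a test on a level $j>J$, expand about $\nabla I_jv|_K$ on each $K$. Because $|\nabla(v-I_jv)|\le1/16$, the moments give $\Phi_K$ with the required accuracy.

3. On entering level $J$, set $\bar p=\nabla I_Jv$. On each active level $j\le J$, store the polynomials

$$\Pi_K(y)=\int_KP_{\bar p}\big(y+\nabla(v-I_jv)-\bar p\big),\qquad K\in\mathcal T_j.$$

On level $J$ they are obtained from the moments. On coarser levels they are obtained exactly from

$$\Pi_Q(y)=\sum_{K\in\mathcal T_j,\ K\subset Q}\Pi_K\big(y+\nabla\Delta_jv|_K\big),\qquad Q\in\mathcal T_{j-1}.$$

As long as $|\nabla I_Jv-\bar p|\le1/16$, we have $|\nabla v-\bar p|\le1/8$. By (4.8), $\Pi_K(\nabla I_jv|_K)$ then approximates $\Phi_K$ with the required accuracy.

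To maintain this inequality, keep a counter that is set to zero whenever $\bar p$ is set. A direct step on a level $j\le J$ changes $\nabla I_Jv$ by at most $12\Lambda\theta_j$, and we add this amount to the counter. When the counter exceeds $1/16$, reset $\bar p=\nabla I_Jv$ and rebuild the polynomials on all active levels from the stored moments of level $J$.

A reset costs $\tilde O(4^J)=\tilde O(\kappa^2)$ operations. By (4.1), the counter causes at most $CN\Lambda$ resets. Their total cost is $\tilde O(\kappa^2\Lambda)$.

4. The values of $\ell$ on the hierarchical basis are computed once, in $O(n)$ operations. The form $M_j$ depends only on $I_{j-1}v$. Since $A_Q[\xi]\le C|\xi|^2$, the oscillation of the approximate objective in a test is at most $C(\Lambda^2+\lambda)$. Lemma 2.3 therefore solves the test problem in $\tilde O(4^j)$ operations.

Charge the construction of data for level $j-1$ to the test on level $j$ that follows the recursive call. Apart from resets, each test on level $j$ then accounts for $\tilde O(4^j)$ operations. The result follows from (4.1) and Lemma 4.2. ∎

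We can now state the complexity bound.

**Theorem 4.4.** *Let $f$ in (4.2) be bounded below, and let $\kappa,\Lambda\ge1$ be such that $\mathcal K$ is nonempty. From any point of $\mathcal K$, in particular from $v_0$, Algorithm 2 computes $v$ with $f(v)\le\min_{\mathcal K}f+\epsilon$ in*

$$\tilde O(n+\kappa^2\Lambda)$$

*operations, with absolute constants. If (1.1) has a minimizer $u_h$ with $\kappa(u_h)\le\kappa$ and $\Lambda(u_h)\le\Lambda$, then $f(v)\le f(u_h)+\epsilon$.*

*Proof.* For $v,w\in\mathcal K$ we have $I_0v=I_0w$. Hence

$$|f(v)-f(w)|\le2\|\nabla(v-w)\|_{L^1}\le4r_1\le24N\Lambda.$$

Take $\lambda_0=24N\Lambda$, and apply Theorem 4.1 with Lemmas 4.2 and 4.3. The last assertion follows from Lemma 3.1. ∎

### 4.2. Dropping the Ellipticity Assumption

We return to the general problem (1.1). Fix $\kappa\ge1$ and set $\Lambda=\kappa$, so that $a_j=\kappa h_j$. The proof of Lemma 3.1 shows that $\mathcal K$ now contains every $w$ with the prescribed boundary values and $\kappa(w)\le\kappa$.

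**Assumption 4.5.**

1. *$W(x,p)$ and $G(x,u)$ are convex in $p$ and $u$. Their first two derivatives in these variables are jointly continuous. The boundary values are bounded independently of $h$.*
2. *$W_{pp}=\sigma^\top\sigma$, where $\sigma(x,p)$ is locally Lipschitz.*
3. *There is $\mu>0$, independent of $h$, such that $f''(v)[e,e]\ge\mu\|e\|_h^2$ whenever $v\in\mathcal K$ and $e\in V_N$ vanishes on the boundary.*

A positive semidefinite matrix function with bounded second derivatives on Euclidean space has a Lipschitz square root [12, Theorem 5.2.3]. By a cutoff argument, part 2 holds whenever $W$ is $C^4$ and convex in $p$ on a neighborhood of $\Omega\times\mathbb R^2$. It also holds for $W=(|p|-1)_+^4$. Thus $W_{pp}$ may lose rank, or vanish on open sets.

Part 3 is the $L^2$ form of the lower bound in Assumption 4.1 of [16]. It holds, for example, if $G_{uu}>0$.

In this subsection, constants may depend on $W$, $G$, $\mu$, $\kappa$ and the bound on the boundary values, but not on $h$. Elements of $\mathcal K$ and their gradients are bounded by such a constant. We may therefore use a single Lipschitz constant $L$ for $\sigma$.

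The next lemma adapts a pointwise interpolation inequality, of the kind found in [9], to the set $\mathcal K$.

**Lemma 4.6.** *If $v,w\in\mathcal K$ and $e=w-v$, then $\int_\Omega|\nabla e|^4\le C\kappa^2\|e\|^2$.*

*Proof.* The bounds on the surpluses give

$$|e-I_je|\le2\kappa h_j^2,\qquad|\nabla(e-I_je)|\le12\kappa h_j.$$

In particular $|e|\le2\kappa$, because $I_0e=0$.

Let $e^*(x)$ be the largest mean value of $|e|$ over the triangles of levels $0,\dots,N$ that contain $x$. Since $I_je$ is affine on each triangle of $\mathcal T_j$, for almost every $x$

$$|\nabla e(x)|\le C\big(e^*(x)/h_j+\kappa h_j\big)\quad(0\le j\le N),\qquad|\nabla e(x)|\le Ce^*(x)/h.$$

If $e^*(x)\ge\kappa h^2$, use the first inequality with $\kappa h_j^2\le e^*(x)\le4\kappa h_j^2$. Otherwise use the second. In both cases $|\nabla e|^2\le C\kappa e^*$. Doob's maximal inequality, $\|e^*\|\le2\|e\|$, completes the proof. ∎

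For $v\in\mathcal K$, let $b_i$ equal $\sigma(x_K,\nabla I_iv|_K)$ on $K\in\mathcal T_i$, where $x_K$ is the right-angle vertex of $K$. Put

$$E_v(e)=\|b_N\nabla e\|^2+\|e\|_h^2.$$

The Hessians of $f$ at different points need not be uniformly comparable. Nevertheless, one quadratic form describes the Taylor remainder at $v$ on all of $\mathcal K$.

**Lemma 4.7.** *Under Assumption 4.5, there are constants $0<c_1\le c_2$, independent of $h$, such that*

$$c_1E_v(w-v)\le D_f(w,v)\le c_2E_v(w-v)\qquad(v,w\in\mathcal K).$$

*Proof.* Put $e=w-v$. On a fine triangle write $p=\nabla v$ and $c=\nabla e$. The remainder of $W$ is

$$D_T=\int_0^1(1-t)\,|\sigma(x_T,p+tc)c|^2\,dt.$$

The vector $\sigma(x_T,p+tc)c$ is within $L|c|^2$ of $b_Nc$. Hence

$$\tfrac14|b_Nc|^2-\tfrac12L^2|c|^4\le D_T\le|b_Nc|^2+L^2|c|^4.$$

Integrate, and bound the quartic terms by Lemma 4.6. The remainder of the $G$ term lies between $0$ and $C\|e\|_h^2$. This gives the upper bound, and also

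$$E_v(e)\le4D_f(w,v)+C\|e\|_h^2.$$

The lower bound follows because $D_f(w,v)\ge\frac\mu2\|e\|_h^2$. ∎

**Theorem 4.8.** *Let Assumption 4.5 hold and let $\mathcal K$ be nonempty. From any point of $\mathcal K$, a function $v$ with $f(v)\le\min_{\mathcal K}f+\epsilon$ can be computed by $O(\log(2/\epsilon))$ applications of Algorithm 2, in $\tilde O(n)$ operations altogether. The constants depend on the data and on $\kappa$, but not on $h$. If (1.1) has a minimizer $u_h$ with $\kappa(u_h)\le\kappa$, then $f(v)\le f(u_h)+\epsilon$.*

*Proof.* 1. We use iterative refinement, as in [1]. At the current iterate $v$, define

$$F(w)=f(v)+f'(v)(w-v)+c_2E_v(w-v).$$

By Lemma 4.7, $F\ge f$ on $\mathcal K$. Let $w^*$ minimize $f$ over $\mathcal K$, and put $e=w^*-v$ and $t=c_1/c_2$. Then

$$F(v+te)=f(v)+t\big(f'(v)e+c_1E_v(e)\big)\le f(v)-t\big(f(v)-f(w^*)\big).$$

If $v^+$ minimizes $F$ over $\mathcal K$ to within $t\epsilon/2$, it follows that

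$$f(v^+)-f(w^*)\le(1-t)\big(f(v)-f(w^*)\big)+t\epsilon/2.$$

The initial gap is bounded independently of $h$, so $O(\log(2/\epsilon))$ such steps suffice.

2. We verify Condition 3.2 for $F$. Its remainder is $D_F(w',w)=c_2E_v(w'-w)$. By (3.2), $|b_i-b_{i-1}|\le Ch_i$, and therefore $|b_N-b_{j-1}|\le Ch_j$. Also $\|s\|_h\le Ch_j\|\nabla s\|$ for $s\in Z_j$. Thus (3.3) holds for the forms $M_j$ that Lemma 2.2 constructs from

$$A_Q[\xi]=C\big(|b_{j-1}\xi|^2+h_j^2|\xi|^2\big).$$

For any $z\in V_N$ vanishing on the boundary, Lemma 2.1, (2.1) and the inverse inequality $\|\nabla z\|\le Ch^{-1}\|z\|_h$ give

$$M_j(\Delta_jz)\le C\big(4^{N-j}\|b_N\nabla z\|^2+N^3h_j^2\|\nabla z\|^2\big)\le CN^34^{N-j}E_v(z).$$

Hence (3.4) holds with $R=CN^4n$.

3. Since $F$ is quadratic, its coarse derivatives are available exactly. Form the Galerkin matrices in $O(n)$ operations. On entering level $j$, restrict the current residual, and update it with the matrix of that level before each test.

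The initial gap and the oscillations of the test objectives are bounded by constants. By Lemma 2.3, a test on level $j$ costs $\tilde O(4^j)$ operations. Theorem 4.1 now bounds the cost of each application of Algorithm 2 by $\tilde O(n)$. ∎

## 5. Practical Issues

### 5.1. Unknown Parameters

For minimal surfaces, $\kappa$ and $\Lambda$ need not be known in advance.

**Corollary 5.1.** *Let $W(p)=\langle p\rangle$ and $G=0$. For arbitrary boundary data, let $u_h$ be the minimizer of (1.1). Given only the data and $\epsilon$, one can compute and certify a function $v$ with $f(v)\le f(u_h)+\epsilon$ in*

$$\tilde O\big(n+\kappa(u_h)^2\Lambda(u_h)\big)$$

*operations. The hidden factor is an absolute constant times a fixed power of $\log\big(n\,\kappa(u_h)\Lambda(u_h)f(u_h)/\epsilon\big)$.*

*Proof.* Let $g$ be the gradient of $f$ at $v$ with respect to the interior nodal values. Since $\|\nabla(v-u_h)\|_{L^1}\le2f(v)$, summation along a grid row gives $\|v-u_h\|_\infty\le4f(v)/h$. By convexity,

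$$f(v)-f(u_h)\le\eta(v):=4\sqrt n\,f(v)\,|g|_1.$$

This bound is computable in $O(n)$ operations. Conversely, the nodal Hessian is at most $8I$, so $|g|_2^2\le16(f(v)-f(u_h))$. Hence

$$\eta(v)\le16n\,f(v)\sqrt{f(v)-f(u_h)}.$$

Put $\epsilon'=\big(\epsilon/(16n(1+f(v_0)))\big)^2$. For $m=1,2,4,\dots$, consider all pairs $\kappa,\Lambda\ge1$ of powers of two with $\kappa^2\Lambda=m$. Whenever $\mathcal K$ is nonempty, apply Theorem 4.4 with accuracy $\epsilon'$, and stop if $\eta(v)\le\epsilon$.

A pair with $\kappa\ge\kappa(u_h)$ and $\Lambda\ge\Lambda(u_h)$ passes this test, and one occurs with $m\le8\kappa(u_h)^2\Lambda(u_h)$. At most $O(\log^2(2m))$ pairs have been tried by then. For that pair $f(v_0)\le f(u_h)+24N\Lambda$, which gives the stated logarithm. ∎

### 5.2. Smooth Solutions

The preceding bounds refer to the discrete minimizer. We now relate them to the solution of the continuous problem.

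**Proposition 5.2.** *Let $W\in C^4$. Suppose that $u\in C^4(\Omega)$ supplies the boundary values and solves $-\operatorname{div}W_p(x,\nabla u)+G_u(x,u)=0$.*

1. *For the minimal surface problem, $\kappa(u_h)$ and $\Lambda(u_h)$ remain bounded as $h\to0$.*
2. *Fix $\kappa$ so large that $\kappa(I_Nu)\le\kappa$ for all $h$. Under Assumption 4.5, Theorem 4.8 with $\epsilon=h^4$ produces $v$ with $\|v-I_Nu\|_h=O(h^2)$ in $\tilde O(n)$ operations. No assumption on $u_h$ is needed.*

*Proof.* Constants here may depend on $u$. Let $\delta^\pm$ be the forward and backward difference gradients, and put $w=I_Nu$. The derivative of $f$ at $w$ with respect to the value at $x$, divided by $h^2$, is

$$-\tfrac12\big(\delta^-\!\cdot W_p(x,\delta^+u)+\delta^+\!\cdot W_p(x,\delta^-u)\big)+G_u(x,u).$$

As a function of the step $h$, this expression is even, has bounded second derivative, and vanishes at $h=0$. Hence

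$$|f'(w)e|\le Ch^2\|e\|_h\tag{5.1}$$

for all $e$ vanishing on the boundary.

For part 1, (4.4), (5.1) and Poincaré's inequality give a constant $c>0$ such that

$$f(w+e)-f(w)\ge c\|\nabla e\|^2-Ch^2\|\nabla e\|\qquad\text{if }\|\nabla e\|_\infty\le1.$$

On the sphere $\|\nabla e\|=2Ch^2/c$ we have $\|\nabla e\|_\infty=O(h)$. For small $h$, the difference is therefore positive on this sphere. By convexity $u_h-w$ lies inside it. Thus $\|\nabla(u_h-w)\|_\infty=O(h)$, which proves part 1.

For part 2, $w\in\mathcal K$, so $f(v)\le f(w)+h^4$. With $e=v-w$, (5.1) yields $\frac\mu2\|e\|_h^2\le Ch^2\|e\|_h+h^4$. ∎

## 6. Discussion

Up to a constant, $\kappa^2$ is the number of cells needed for the gradient of a surface with curvature bound $\kappa$ to change by $O(1)$ from cell to cell. Corollary 5.1 shows that a power of the slope has to be paid only on a grid of this size. Finer grids cost nearly linear work. Theorem 4.8 shows that, under Assumption 4.5, bounded second differences can replace ellipticity altogether.

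We have not removed the factor $\Lambda$ from the term $\kappa^2\Lambda$. It enters through the triangles that are not regular in Lemma 4.2 and through the resets in Lemma 4.3. We do not know whether $\tilde O(n+\kappa^2)$ is attainable.

Theorem 4.8 reaches the unconstrained minimum only if a minimizer lies in $\mathcal K$, and solutions of degenerate problems can have unbounded second derivatives. Boxes that vary in space might extend the result to localized singularities.

Finally, the analysis is confined to uniform planar grids and exact arithmetic. We have not optimized the logarithmic factors or tested the method numerically.

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

[2] O. Axelsson and A. Padiy, *On the additive version of the algebraic multilevel iteration method for anisotropic elliptic problems*, SIAM J. Sci. Comput., 20 (1999).

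[3] R. E. Bank and D. J. Rose, *Analysis of a multilevel iterative method for nonlinear finite element equations*, Math. Comp., 39 (1982).

[4] L. Chen, X. Hu and S. M. Wise, *Convergence analysis of the fast subspace descent method for convex optimization problems*, Math. Comp., 89 (2020).

[5] S. Gratton, A. Sartenaer and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008).

[6] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).

[7] N. A. Johnson, *A dynamic programming algorithm for the fused lasso and $L_0$-segmentation*, J. Comput. Graph. Statist., 22 (2013).

[8] S. Loisel, *Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS*, arXiv preprint, 2023.

[9] V. Maz'ya and T. Shaposhnikova, *On pointwise interpolation inequalities for derivatives*, Math. Bohem., 124 (1999).

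[10] S. G. Nash, *A multigrid approach to discretized optimization problems*, Optim. Methods Softw., 14 (2000).

[11] U. Rüde, *Fully adaptive multigrid methods*, SIAM J. Numer. Anal., 30 (1993).

[12] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[13] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., 93 (2003).

[14] X.-C. Tai and J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp., 71 (2002).

[15] N. Tsipinakis and M. Voigt, *Global $O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods*, arXiv:2610.35195.

[16] Z. Wen and D. Goldfarb, *A line search multigrid method for large-scale convex optimization*, technical report, Columbia University, 2007.

[17] G. A. Wimmer, B. S. Southworth, T. J. Gregory and X.-Z. Tang, *A fast algebraic multigrid solver and accurate discretization for highly anisotropic heat flux I: open field lines*, arXiv:2301.13351.

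[18] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986).

[19] G. Yu, J. Xu and L. T. Zikatanov, *Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids*, arXiv:1105.1173.
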